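# Matching VC Dimension Bounds for Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $W$ parameters, $L$ layers and a piecewise polynomial activation function of degree $l$ is known to have VC dimension $O(WL\log W+WL^2\log l)$, while the known lower bounds are linear in $L$. We show that for fixed or slowly growing depth this upper bound is sharp in $W$, $L$ and $l$ simultaneously, for every such activation function that is not a polynomial and has $2\le l\le W^{1/4}$. For deeper networks we strengthen the upper bound: the parameters of any one unit contribute less than the rest, by a factor that is unbounded when $l$ is fixed and $L/\log W\to\infty$. No restriction is placed on fan-in. Over the range of depths covered by our lower bound, this saving is the best possible.

## 1 MOTIVATION

The sample size needed to learn with a neural network is governed by its VC dimension, and a basic question is how this quantity depends on depth. Consider networks with $W$ parameters and $k$ computation units in $L$ layers, whose activation function is piecewise polynomial of degree $l\ge2$ with $p\le W$ break-points. Bartlett, Maiorov and Meir [BMM98] proved that
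$$\mathrm{VCdim}=O(WL\log W+WL^2\log l). \tag{1}$$
Sakurai [Sak99] obtained a similar upper bound, together with the lower bound $\Omega(WL\log(lpk/L))$. Bartlett, Harvey, Liaw and Mehrabian [BHLM19] showed that the second term in (1) can be dropped for piecewise linear networks. They also proved the lower bound $\Omega(WL\log(W/L))$ and, for fixed $l$ and $p$, refined the $O(W^2)$ bound of [GJ95] to $O(Wk)$. For $l\ge2$ they left open the gap between linear and quadratic dependence on $L$.

We prove an upper and a lower bound that meet. All logarithms without a subscript are to base 2. Put
$$B=\log W+L\log l,\qquad \rho=\frac{L\log l}{\log W},\qquad h=1+\Big\lfloor \tfrac12\log_l(1+\rho)\Big\rfloor . \tag{2}$$
Then (1) reads $O(WLB)$, and $\rho$ is the ratio of its second term to its first.

Our upper bound (Theorem 2.1) is $O((V+W/h)LB)$, where $V$ counts the parameters outside the unit of largest fan-in. It applies to every architecture and contains (1). It is of smaller order when $V=o(W)$ and $h\to\infty$. The case of small $V$ is the natural one for lower bounds, since the constructions in [BMM98, BHLM19] store all the labels in the weights of one unit.

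Our lower bound (Theorem 3.1) is $\Omega(WLB/h)$, attained with $V\le W^{3/4}$. It holds for every non-polynomial activation function of degree $l\le W^{1/4}$, provided that $L$ and $W$ exceed an absolute constant and $\rho\le(\log\log W)^{1/5}$. In this range we draw two conclusions, both with absolute constants.

* If $\rho\le l$, the largest VC dimension over all architectures is $\Theta(WL\log W+WL^2\log l)$. This covers every fixed depth above an absolute constant, once $W$ is large. For example, degree $l=\lfloor W^{1/4}\rfloor$ gives $\Theta(WL^2\log W)$.
* For every $l$, the largest VC dimension over architectures with $V\le W/h$ is $\Theta(WLB/h)$. For a fixed activation function and $L\ge2\log W$, this is of order $WL^2/\log(L/\log W)$.

Two questions remain. We do not obtain the lower bound for larger $\rho$, and for fixed $l$ and unrestricted architectures a factor $h$ separates the bounds.

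The upper bound combines the layer-by-layer count of [BMM98] with Wronskians, which Koiran, Portier and Tavenas [KPT15] used to count real roots of sums of products. The lower bound uses bit extraction [GJ95, KS97, BMM98, BHLM19], but reads about $L\log l$ bits at a time. For this we write a polynomial with exponentially many dominant terms as a short sum of products of sparse polynomials. The $\tau$-conjecture for Newton polygons [KPTT15] predicted that such representations do not exist. It was recently disproved [Tau26] by means of a separation identity and a graph reduction, and we owe that plan to [Tau26]. We prove the version we need in full, because the number of factors determines the depth of our networks.

## 2 UPPER BOUNDS

We use the model of [BMM98]. A network is a directed acyclic graph of input units and computation units. The computation units lie in layers, and each may receive edges from the inputs and from any lower layer. The *parameters of a unit* are its bias and the weights of its incoming edges. Its *net input* is the bias plus the weighted sum of the values on those edges. The last layer consists of one unit, which outputs its net input. Every other computation unit applies to its net input the function
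$$\sigma(u)=\phi_i(u)\quad\text{for }u\in[t_{i-1},t_i),\qquad -\infty=t_0<t_1<\dots<t_p<t_{p+1}=\infty,$$
where the $\phi_i$ are polynomials whose largest degree is $l$. Let $\mathcal F$ be the class of functions obtained by varying the parameters. Then $\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))$ is the largest size of a set of inputs on which the signs of these functions produce every binary labeling.

We need two standard results. In the first, signs take values in $\{-1,0,1\}$.

**Lemma 2.1** *There is an absolute constant $C$ such that the following hold for $s,D\ge2$ and $n\ge1$.*

*(a) Any $s$ polynomials of degree at most $D$ on $\mathbf R^n$ take at most $(sD)^{Cn}$ sign vectors.*

*(b) Given $s$ polynomials of degree at most $D$ in $(\theta,z)\in\mathbf R^n\times\mathbf R$, let $\Sigma(\theta)$ be the set of sign vectors they take as $z$ varies. Then $\Sigma(\theta)$ has at most $(sD)^{Cn}$ possible values.*

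The bound in (a) holds even for the total number of connected components of the sets on which the sign vector is constant [BPR06, Chapter 7]. For (b), the projection step of cylindrical decomposition [BPR06, Chapters 5 and 11] gives $(sD)^{O(1)}$ polynomials in $\theta$, of degree $O(D^2)$, such that $\Sigma$ is constant on each connected set where their signs are constant. The bound on components then applies.

**Lemma 2.2** ([Pol22]) *Let $f_1,\dots,f_N$ be real polynomials in one variable. If none of the Wronskians of $f_1,\dots,f_j$, for $1\le j\le N$, has a zero in an open interval, then every nonzero element of their span has at most $N-1$ zeros in that interval.*

**Theorem 2.1** *Let $W,L,l\ge2$ and $1\le p,V\le W$, and define $B$ and $h$ by (2). Consider a network with at most $W$ parameters and at most $L$ layers, whose activation function has degree $l$ and $p$ break-points. Suppose that all but at most $V$ of the parameters belong to one unit. Then, for an absolute constant $C$,*
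$$\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))\le C\Big(V+\frac Wh\Big)LB .$$

The idea is to count activation patterns $h$ layers at a time. On a given input, the parameters of the distinguished unit act through one real number $z$. Within $h$ consecutive layers, all the polynomials in $z$ that can arise lie in a space of small dimension. Lemma 2.2 then lets us pay for their high degree once for the whole block of layers.

PROOF OF THEOREM 2.1 Call the distinguished unit $u_0$, and let $\theta$ be the vector of the remaining parameters. Let $k\le W$ be the number of computation units, put $D=(l+1)^L$, and fix inputs $x_1,\dots,x_m$.

A *pattern* on a set of layers assigns one of the intervals $[t_{i-1},t_i)$ to each unit in them. To the output unit it assigns a sign, and we regard $0$ as that unit's break-point. Given an input and a pattern on the first $i$ layers, replace $\sigma$ in these layers by the prescribed polynomials. The net inputs in the first $i+1$ layers become polynomials of degree at most $D$ in the parameters. We call them *formal net inputs*. By induction on the layers, a parameter vector produces the pattern exactly when each formal net input lies in its prescribed range.

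Divide the layers into at most $\lceil L/h\rceil$ blocks of at most $h$ consecutive layers. Consider a block of layers $i+1,\dots,i+h'$, and fix patterns $b_1,\dots,b_m$ on the first $i$ layers, one for each input. We bound the number of ways in which parameter vectors producing $(b_1,\dots,b_m)$ can extend this tuple to the block.

*Step 1: short lists of patterns.* Modify the computation on $x_j$ in two ways. Replace the net input of $u_0$ by a free variable $z$, and in the first $i$ layers always use the polynomials prescribed by $b_j$. For $0\le r\le h'$, let $H_r(\theta,j)$ be the set of patterns on layers $i+1,\dots,i+r$ that occur as $z$ ranges over $\mathbf R$.

Fix $\theta$ and $j$. The outputs of the first $i$ layers are polynomials in $z$. Under any pattern, each formal net input in the block is a polynomial of degree at most $l^{h-1}$ in $z$ and these outputs. So the constant 1 and all these formal net inputs span a space of polynomials in $z$ of dimension at most
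$$N=(k+2)^{l^{h-1}}.$$
Its members have degree at most $D$. The Wronskians of the initial segments of a basis are nonzero polynomials with at most $N^2D$ zeros in all. These zeros divide $\mathbf R$ into at most $3N^2D$ parts, each a point or an open interval.

We refine this partition once for each layer of the block. On a part where the pattern of the preceding layers is constant, the pattern of the next layer is determined by the signs of at most $kp$ members of the space. By Lemma 2.2, it suffices to divide the part into $2kpN$ parts. Hence
$$|H_r(\theta,j)|\le P:=3N^2D\,(2kpN)^h. \tag{3}$$

*Step 2: the number of lists.* Put $s=mPkp$ and $H_r(\theta)=(H_r(\theta,j))_{j\le m}$. Fix a value of $H_{r-1}(\theta)$. For each $j$ and each pattern listed for $j$, take the formal net inputs of layers $i+1,\dots,i+r$ in the modified computation, and subtract each break-point. This gives a fixed family of at most $s$ polynomials in $(\theta,z)$, of degree at most $D$. Their set $\Sigma(\theta)$ determines $H_r(\theta)$. By Lemma 2.1(b) and induction on $r$, the tuple $H_{h'}(\theta)$ has at most $(sD)^{CVh}$ values.

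*Step 3: choosing from the lists.* Fix a value of $H_{h'}(\theta)$. Consider the parameter vectors that give this value and produce $b_1,\dots,b_m$. For each of them, the true pattern of $x_j$ on the block is in the $j$-th list, since $z$ may be taken to be the true net input of $u_0$. The signs of at most $s$ polynomials of degree at most $D$ in the full parameter vector decide which listed patterns are the true ones. Lemma 2.1(a) leaves at most $(sD)^{CW}$ possibilities.

Each block therefore multiplies the number of tuples of patterns by at most $(sD)^{C(W+Vh)}$. If the inputs are shattered, then
$$m\le C\lceil L/h\rceil\,(W+Vh)\log(sD).$$
By (2), $l^{h-1}\le\sqrt{1+\rho}$ and $h\le2\sqrt{1+\rho}$, so $hl^{h-1}\log W\le2B$. With (3), this gives $\log P=O(B)$ and $\log(sD)=\log m+O(B)$. Also $1+\rho\le l^L$, so $h\le L$ and $\lceil L/h\rceil\le 2L/h$. Thus $m\le A(B+\log m)$, where $A$ is an absolute constant times $L(V+W/h)$. Since $\log A=O(B)$, it follows that $m=O(AB)$. ∎

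Step 1 also applies when all parameters are fixed and $z$ is the only input of the network. It shows that the output changes sign at most $P^{\lceil L/h\rceil}=2^{O(LB/h)}$ times. The counts in [Tel16] and [BHLM19, Section 3], which underlie depth separation and the limits on bit extraction, give $2^{O(LB)}$.

## 3 LOWER BOUND

We now show that the term $WLB/h$ in Theorem 2.1 is attained.

**Theorem 3.1** *There are absolute constants $c,L_0,W_0>0$ with the following property. Let $\sigma$ be piecewise polynomial of degree $l$, and not a polynomial. Suppose that*
$$W\ge W_0,\qquad L\ge L_0,\qquad 2\le l\le W^{1/4},\qquad \rho\le(\log\log W)^{1/5}.$$
*Then some network with activation function $\sigma$, at most $W$ parameters and at most $L$ layers satisfies*
$$\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))\ge c\,\frac{WL\log W+WL^2\log l}{h}.$$
*All but at most $W^{3/4}$ of its parameters belong to one unit.*

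If $\rho\le l$, then $1+\rho<l^2$ and $h=1$. Also $W^{3/4}\le W/h$ in the stated range. The two conclusions in Section 1 therefore follow from Theorems 2.1 and 3.1.

The proof uses three lemmas. The first supplies convenient units. The second decomposes a general sum of products of tables, and the third applies this decomposition to the polynomials whose signs give the stored bits.

Call a network a *circuit* if each computation unit other than the output applies one of the functions $z,z^2,\dots,z^l$ or $\mathrm{step}(z)=\mathbf 1[z>0]$.

**Lemma 3.1** *Let $\sigma$ be as in Theorem 3.1. Suppose that a circuit shatters a finite set, using parameters for which the net inputs of the step units and of the output unit are nonzero on that set. Replace each non-output identity unit by one $\sigma$ unit, and each other non-output computation unit by $l+1$ parallel $\sigma$ units. The resulting architecture shatters the same set.*

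PROOF Take a piece $\phi$ of degree $l$, and distinct points $y_0,\dots,y_l$ in the interior of its interval. By Taylor's formula and the Vandermonde determinant, the translates $\phi(y_i+z)$ span all polynomials of degree at most $l$. So for $r\le l$ there are constants $c_i$ such that
$$z^r=\eta^{-r}\sum_{i=0}^l c_i\,\sigma(y_i+\eta z)$$
on any given bounded set, once $\eta>0$ is small. For the identity, one unit suffices in the limit $\eta\to0$: use a difference quotient at an interior point where $\phi'\ne0$.

Since $\sigma$ is not a polynomial, there are a break-point $t$ and an order $0\le r\le l$ at which the adjacent pieces satisfy $\phi_-^{(r)}(t)\ne\phi_+^{(r)}(t)$. As $\eta\to0$,
$$\eta^{-2r}\sum_{i=0}^r(-1)^{r-i}\binom ri\sigma(t+\eta z+i\eta^2)\;\longrightarrow\;\phi_\pm^{(r)}(t),$$
uniformly on compact subsets of $\{\pm z>0\}$. An affine rescaling turns this limit into $\mathrm{step}(z)$.

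Absorb these affine combinations into the parameters of later units. By induction on the layers, the simulated values converge to those of the circuit, for each of the finitely many inputs and labelings. The output signs are thus correct for small $\eta$. ∎

An *array of order $K$* has $K$ *rows* and $K$ *columns*. Row $u$ is joined to column $v$ by $w_{uv}\ge0$ *wires*, each carrying one bit. Each row has a table that assigns an element of $\mathbf R[x]$ to every setting of its wires. Each column has a similar table with real entries. The *value* of the array is the sum, over all settings of all wires, of the product of the $2K$ selected entries. Its *norm* is
$$\|w\|=K\Big(\sum_{u,v}w_{uv}^2\Big)^{1/2},$$
which is at least the number of wires. For a set $U$ of rows, let $\mathcal S(U)$ be the real span of the products formed by taking one entry from each row in $U$.

**Lemma 3.2** *Let $0<\delta\le1/2$ and $\lambda=\delta+2\delta\log(e/\delta)$. Let $s,r\ge0$ be integers, let $K\ge2^{s+r}$ be a power of two, and let $\nu\ge K^2/\delta^2$. Suppose that an array of order $K$ satisfies*
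$$\|w\|\le\nu\qquad\text{and}\qquad\|w\|^2<(r+1)\delta^4\nu^2.$$
*Then its value is a sum of at most $2^{s\lambda\nu}(\nu+1)^{K^2}$ products of $2^s$ factors, each factor lying in $\mathcal S(U)$ for some set $U$ of $K/2^s$ rows.*

The main step interpolates the parity function near the mean of a binomial distribution. Alman and Williams [AW17] used this device in their work on matrix rigidity.

PROOF For $s=0$ the value itself is the single factor. Let $s\ge1$. We first write the value as a sum of terms of two kinds.

* There are at most $2^{\lambda\nu}$ *split terms*. Each is the product of the values of two arrays of order $K/2$ and norm at most $\|w\|/2$. Each original row passes to one of the two arrays, with some of its wires fixed.
* There are at most $(\nu+1)^{K^2/4}$ *merged terms*. Each is the value of an array of order $K/2$ whose squared norm is at most $\|w\|^2-\delta^4\nu^2$. Its rows correspond to disjoint pairs $U$ of original rows and have entries in $\mathcal S(U)$.

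Real coefficients will be absorbed into column tables.

Label the rows $(u,0),(u,1)$ and the columns $(v,0),(v,1)$, with $1\le u,v\le K/2$. For $f=(u,v)$, let $w_f^{\alpha\beta}$ count the wires from row $(u,\alpha)$ to column $(v,\beta)$. Put
$$w_f=\sum_{\alpha,\beta}w_f^{\alpha\beta},\qquad d_f=|w_f^{00}-w_f^{11}|+|w_f^{01}-w_f^{10}|,\qquad d=\sum_fd_f.$$
Merging each pair of rows and each pair of columns, by multiplying their tables, gives an array with the same value and wire counts $w_f$. We have $w_f^2\le4\sum_{\alpha,\beta}(w_f^{\alpha\beta})^2-d_f^2/2$. There are $(K/2)^2$ indices $f$, so the Cauchy–Schwarz inequality gives
$$(K/2)^2\sum_fw_f^2\le\|w\|^2-d^2/2. \tag{4}$$
If $d>\delta\nu$, this array is a merged term, and no other term is needed. Assume from now on that $d\le\delta\nu$.

For each $f=(u,v)$, form $a_f=\min(w_f^{01},w_f^{10})$ disjoint pairs of wires. Each pair has one wire from $(u,0)$ to $(v,1)$ and one from $(u,1)$ to $(v,0)$. There are $A=\sum_f a_f\le\nu/2$ pairs, and their settings index a basis of $(\mathbf R^4)^{\otimes A}$.

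For a matrix $M$ on this space, define $\mathrm{val}(M)$ as follows. Let the rows see a setting $\xi$ of the paired wires and the columns a setting $\xi'$. Multiply the product of entries by $M_{\xi'\xi}$, and sum over $\xi$, $\xi'$ and the other wires. Then $\mathrm{val}$ is linear, and $\mathrm{val}(I)$ is the value of the array.

Let $\tau_i$ exchange the two bits of pair $i$. Inserting $\tau_i$ reconnects that pair so that it joins $(u,0)$ to $(v,0)$ and $(u,1)$ to $(v,1)$. On its own copy of $\mathbf R^4$, the operator $Z_i=(I-\tau_i)/2$ is a projection of rank one. With $Z=\sum_iZ_i$, we have $\prod_i\tau_i=(-1)^Z$.

Choose a polynomial $Q$ of degree at most $2\delta\nu$ with $Q(z)=(-1)^z$ at all integers in the window $|z-A/4|\le\delta\nu$. The function $\psi(z)=1-(-1)^zQ(z)$ vanishes at these integers, and
$$I=\Big(\prod_i\tau_i\Big)Q(Z)+\psi(Z). \tag{5}$$

*The first term of (5) gives split terms.* The $\tau_i$ are commuting involutions. So this term is a linear combination of the operators $\prod_{i\notin S}\tau_i$ with $|S|\le2\delta\nu$. For each such $S$, expand the sum over the settings of the following $2|S|+d$ wires:

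* the wires of the pairs in $S$;
* for each $f$, the $|w_f^{01}-w_f^{10}|$ unpaired wires whose ends have different second labels;
* for each $f$, some $|w_f^{00}-w_f^{11}|$ wires from the larger of the other two bundles.

Once these are fixed, no wire joins a row and a column with different second labels. The array falls into two arrays of order $K/2$, each with wire counts at most $w_f/2$. By (4), both have norm at most $\|w\|/2$. The number of terms is at most
$$2^{\delta\nu}\sum_{i\le2\delta\nu}\binom Ai4^i\le2^{\delta\nu}\delta^{-2\delta\nu}(1+4\delta)^A\le2^{\delta\nu}(e/\delta)^{2\delta\nu}=2^{\lambda\nu}.$$

*The second term of (5) gives merged terms.* It is zero if $A=0$, so let $A>0$. On the space of the pairs belonging to $f$, let $\Pi_{f,z}$ be the orthogonal projection onto the eigenspace where the sum of their $Z_i$ equals $z$, for $0\le z\le a_f$. Then
$$\psi(Z)=\sum_{(z_f)}\psi\Big(\sum_fz_f\Big)\bigotimes_f\Pi_{f,z_f},$$
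with at most $(\nu+1)^{K^2/4}$ summands. Take a nonzero summand, and let $R_f$ be the rank of $\Pi_{f,z_f}$. The sum $\sum_fz_f$ lies outside the window. The eigenvalues of $Z$, counted with multiplicity, follow the binomial distribution with parameters $A$ and $1/4$. Hoeffding's inequality therefore gives
$$\prod_fR_f\le4^A\cdot2\exp(-2\delta^2\nu^2/A)\le4^A\cdot2\exp(-4\delta^2\nu).$$

Now merge the pairs of rows and of columns. For $f=(u,v)$, factor $\Pi_{f,z_f}$ through a space of dimension $2^{\lceil\log R_f\rceil}$. Absorb one factor into the table of merged row $u$ and the other into that of merged column $v$. This removes $\gamma_f=2a_f-\lceil\log R_f\rceil$ wires between them. Here $0\le\gamma_f\le w_f$, and since $\delta^2\nu\ge K^2$,
$$\sum_f\gamma_f\ge4\delta^2\nu-1-K^2/4\ge\delta^2\nu.$$
By (4) and Cauchy–Schwarz, the new squared norm is
$$(K/2)^2\sum_f(w_f-\gamma_f)^2\le(K/2)^2\sum_f(w_f^2-\gamma_f^2)\le\|w\|^2-\delta^4\nu^2.$$
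This establishes the decomposition.

We finish by induction on $s+r$. Apply the lemma to each half of a split term, with $(s-1,r,K/2,\nu/2)$ in place of $(s,r,K,\nu)$. Apply it to each merged term with $(s,r-1,K/2,\nu)$. If $r=0$ there are no merged terms, since their squared norm would be negative. In both cases the resulting products have $2^s$ factors, each involving $K/2^s$ original rows. Each kind of term contributes at most $2^{s\lambda\nu}(\nu+1)^{K^2/2}$ products in all, and twice this number is within the stated bound. ∎

For $0\le i<n$, let $\chi_i(j)$ be $1$ if bit $i$ of the integer $j$ is one, and $-1$ otherwise. For $\Delta>0$, define
$$\Theta_{i,\Delta}(x)=\sum_{j=0}^{2^n-1}\chi_i(j)\,e^{-\Delta j^2}x^j .$$

**Lemma 3.3** *Let $g$ be a sufficiently large power of two, let $K=g\,2^{\lceil g^{24/5}\rceil}$, and let $n\ge K^4$ be a multiple of $K^2$. There is a set $\mathcal A\subseteq\{0,\dots,2^n-1\}$, of size at most $2^{2n/g}$, such that every $\Theta_{i,\Delta}$ is a sum of at most $2^{2n/g}$ products of $g$ real polynomials with exponents in $\mathcal A$.*

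PROOF Put $b=2n/K^2$. Divide the bits of $j$ into $K$ consecutive blocks, so that $j=\sum_{u=0}^{K-1}2^{un/K}j_u$. Let $J_u$ be the polynomial of degree less than $K/2$ whose coefficients are the digits of $j_u$ in base $2^b$. The polynomial $J=\sum_u2^{un/K}J_u$ satisfies $J(2^b)=j$, and $J^2$ has degree less than $K$. Lagrange interpolation gives constants $c_v$, independent of $j$, such that
$$j^2=\sum_{v=0}^{K-1}c_vJ(v)^2.$$
For these $v$ we have $0\le J_u(v)\le2^bK^{K/2}<2^{2b}$.

Form an array in which row $u$ and column $v$ are joined by $2b$ wires, encoding an integer $y_{uv}$. If $(y_{uv})_v=(J_u(v))_v$ for some $j_u$, then this $j_u$ is unique, and the entry of row $u$ is $x^{2^{un/K}j_u}$. Otherwise the entry is zero. In the row containing bit $i$, multiply the entry by $\chi_i(j)$, which depends only on that block. The entry of column $v$ is
$$\exp\Big(-\Delta c_v\Big(\sum_u2^{un/K}y_{uv}\Big)^2\Big).$$
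This array has value $\Theta_{i,\Delta}$ and norm $2bK^2=4n$.

Apply Lemma 3.2 with $\nu=4n$, $\delta=g^{-6/5}$, $s=\log g$ and $r=\lceil\delta^{-4}\rceil$. Its hypotheses hold by the choice of $K$ and $n$. For large $g$ we have $s\lambda\nu\le n/g$. Since $gK^2\le n^{3/4}$, we also have $K^2\log(\nu+1)\le n/g$. So there are at most $2^{2n/g}$ products.

Every exponent in a factor has its nonzero bits within some $K/g$ blocks. Let $\mathcal A$ consist of all such integers. Then $|\mathcal A|\le2^K2^{n/g}\le2^{2n/g}$. ∎

PROOF OF THEOREM 3.1 An *$M$-bit decoder* is a layered collection of power and step units, with one real input and $M$ designated units, having the following property. For every $\beta\in\{0,1\}^M$, some input makes the designated units output $\beta$ and gives no step unit a zero net input. We shall construct a decoder with $M=\Omega(LB/h)$, at most $L-3$ layers, and $O(LW^{1/8})$ parameters.

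Such a decoder proves the theorem, by the argument of [BMM98]. Take as inputs the pairs of standard basis vectors in $\mathbf R^{\lfloor W/2\rfloor}\times\mathbf R^M$. One identity unit reads the first vector and passes the selected weight to the decoder. If $v$ is the second vector, the circuit outputs
$$\sum_{i=1}^M\mathrm{step}(\beta_i+v_i-3/2)-1/2.$$
Each weight of the first unit sets $M$ labels independently of the others, so $\lfloor W/2\rfloor M$ points are shattered.

Lemma 3.1 converts this circuit to a $\sigma$ network of the same depth, in which the first unit remains a single unit. Since $L\le\rho\log W\le\log^2W$, the other parameters number $O(l^2LW^{1/8})$, which is at most $W^{3/4}$ for large $W$. The total is then at most $W$. It remains to construct the decoder.

*The case $\rho<1$.* Here $B<2\log W$, and block extraction as in [BHLM19] suffices. Put $n=\lfloor(\log W)/10\rfloor$ and $T=\lfloor(L-3)/2\rfloor$. Encode $n$-bit integers $j_1,\dots,j_T$ as
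$$y_1=\sum_{t=1}^Tj_t2^{-nt}+2^{-nT-1}.$$
Given $y_t$, one layer computes $\mathrm{step}(2^ny_t-j)$ for $1\le j<2^n$. These units have nonzero net inputs. Both $j_t$ and its bits are linear combinations of their outputs, so a second layer computes the bits and $y_{t+1}=2^ny_t-j_t$. This decodes $Tn=\Omega(LB)$ bits with $O(Ln2^n)$ parameters.

*The case $\rho\ge1$.* Let $g$ be the least power of two that is at least $C_1\rho$, where $C_1$ is a large absolute constant. Take $K$ as in Lemma 3.3, and let $n$ be the largest multiple of $K^2$ not exceeding $(L\log l)/10$. The bound on $\rho$ gives $\log K=O((\log\log W)^{24/25})$, so $K^4\le(\log W)/20$ for large $W$. Therefore
$$n\ge\frac{L\log l}{20}\ge K^4,\qquad\frac ng\le\frac{\log W}{10C_1}, \tag{6}$$
and Lemma 3.3 applies. Put $\kappa=\lceil\log_l(g+1)\rceil$ and $T=\lfloor L/(16\kappa)\rfloor$. Then $\kappa=O(h)$. Since $\rho\le L$, we also have $\kappa=O(\log L)$, and hence $T=\Omega(L/h)$ for $L\ge L_0$.

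Products are computed from the identity
$$z_1\cdots z_r=\frac1{r!}\sum_{S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}\Big(\sum_{i\in S}z_i\Big)^r,$$
which takes two layers when $r\le l$. A tree of these multiplies up to $g+1$ numbers in $2\kappa$ layers, with $2^{O(g)}$ parameters.

To encode $n$-bit integers $j_1,\dots,j_T$, set
$$\Delta_t=4\cdot2^{(n+3)(T-t)},\qquad X_t=\exp\Big(2\sum_{t'=t}^T\Delta_{t'}j_{t'}\Big).$$
The input of the decoder is $X_1$. We have $X_t=e^{2\Delta_ty}$ for some $y\in[j_t,j_t+1/4]$. So the term with index $j$ in $\Theta_{i,\Delta_t}(X_t)$ has magnitude $e^{\Delta_ty^2}e^{-\Delta_t(j-y)^2}$. Moreover,
$$(j-y)^2-(j_t-y)^2\ge|j-j_t|/2.$$
Relative to the term with index $j_t$, all other terms together have magnitude at most $2\sum_{a\ge1}e^{-2a}<1$. Thus $\Theta_{i,\Delta_t}(X_t)\ne0$, and
$$\mathrm{step}(\Theta_{i,\Delta_t}(X_t))\ \text{is bit } i\text{ of } j_t. \tag{7}$$

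The decoder first computes $X_1^\alpha$ for every $\alpha\in\mathcal A$, in parallel. It reads $\alpha$ in base $l$, starting from $Y=1$ and applying $Y\mapsto Y^lX_1^a$ for each digit $a$. This takes at most $3\lceil n/\log l\rceil$ layers and $O(n|\mathcal A|)$ parameters.

It then performs $T$ rounds. Round $t$ starts with the values $(X_t^\alpha)_{\alpha\in\mathcal A}$ and has three stages.

1. For each $i$, compute the factors in the representation of $\Theta_{i,\Delta_t}(X_t)$ given by Lemma 3.3. They are linear combinations of the available powers. Multiply them, and feed the sum of the products to a step unit. By (7), this gives all $n$ bits of $j_t$ in $2\kappa+2$ layers.
2. Divide these bits into $g$ groups of $n/g$, and write $j_t=\sum_{a=1}^gj_t^{(a)}$ accordingly. One layer of step units, with half-integer thresholds, computes the indicator of each setting of each group. A second layer takes linear combinations of these indicators to obtain $\exp(-2\Delta_t\alpha j_t^{(a)})$ for all $\alpha\in\mathcal A$ and all $a$.
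3. In $2\kappa$ more layers, compute
$$X_{t+1}^\alpha=X_t^\alpha\prod_{a=1}^g\exp(-2\Delta_t\alpha j_t^{(a)})\qquad(\alpha\in\mathcal A).$$

The high powers are thus built only once, and are afterwards only rescaled. Each round has at most $8\kappa$ layers, so for $L\ge L_0$ the depth is at most
$$3\lceil n/\log l\rceil+8\kappa T\le0.8L+3\le L-3.$$
By Lemma 3.3, and since $g$ and $\log n$ are at most $n/g$, the initial computation and each round use at most $2^{C_2n/g}$ parameters. Here $C_2$ is an absolute constant that does not depend on $C_1$. Choosing $C_1\ge C_2$ makes this at most $W^{1/8}$, by (6). Finally, $\rho\ge1$ gives $B\le2L\log l$, so the number of bits decoded is
$$Tn=\Omega\Big(\frac{L^2\log l}{h}\Big)=\Omega\Big(\frac{LB}{h}\Big).$$
∎
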